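# Sharp Rates for Generalized Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized boosting learns a feature representation one weak transformation at a time, and includes layer-by-layer training of residual networks. Suggala, Liu and Ravikumar bounded its excess risk under a weak learning condition with edge $\beta$. With learning rates $ct^{-s}$, their optimization error after $T$ rounds is $O(T^{-\alpha})$ for $\alpha<\beta(1-s)$, and no admissible $s$ brings $\alpha$ up to $\beta/(\beta+2)$. We show that the same algorithms have optimization error $O(T^{-(2s-1)})$ for every $s\in(1/2,1)$ and every $\beta>0$. The exponent is independent of the edge and can be arbitrarily close to one, with no assumption on the level sets of the risk. We prove a matching lower bound for every $\beta<1$. We also reduce the statistical error, which raises the exponent of the sample size from below $1/13$ to nearly $1/4$.

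## 1 Introduction

Boosting turns a learner that is slightly correlated with the gradient of the risk into an accurate predictor. The generalized boosting framework of Suggala et al. [15] applies this principle to representations. Each round adds a weak feature transformer, chosen from a class that may depend on earlier rounds, and refits a linear classifier. For residual networks the number of rounds $T$ is the depth, so the convergence rate determines how deep a greedily trained network has to be.

The main theorem of [15] has an optimization error that decays more slowly than $T^{-\beta/(\beta+2)}$, where $\beta$ is the edge of the weak learner. At $\beta=0.1$, it asks for more than $\varepsilon^{-21}$ rounds to reach error $\varepsilon$. Its authors point out that bounded level sets would give the rate $1/T$, but that this assumption is unavailable.

In this work, we obtain rates arbitrarily close to $1/T$ without that assumption and without changing the algorithms. The earlier analysis treats the risk as an arbitrary convex function on a Hilbert space. We use the fact that it is an average of convex functions on $\mathbb R^K$, where $K$ is the number of classes. A packing argument in $\mathbb R^K$ shows that progress can be slow on only a bounded number of scales.

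As a second contribution, we improve the statistical part of the bound. Finally, we show that our optimization and approximation terms are tight. The table compares the results for $n$ samples and batches of size $\tilde n=\lfloor n/T\rfloor$, ignoring logarithms.

| | Theorem 4.1 of [15] | This work |
|---|---|---|
| Range of $s$ | $\frac{\beta+1}{\beta+2}<s<1$ | $\frac12<s<1$ |
| Optimization error | $T^{-\alpha}$, $\alpha<\beta(1-s)$ | $T^{-(2s-1)}$, tight for $\beta<1$ |
| Supremum of this exponent | $\frac{\beta}{\beta+2}\le\frac13$ | $1$ |
| Cost of refitting the classifier | $T^{2-s}/\sqrt{\tilde n}$ | minimum of this and $KD\,T^{3-s}/\tilde n$ |
| Supremum of the exponent of $n$ (Corollary 4.1) | $\frac{\beta}{5\beta+8}\le\frac1{13}$ | $\frac14$ |

**Related Work.** The closest result is Theorem 4.1 of [15]. Zozoulenko et al. [19] apply it to random feature networks and obtain the same rates. Its proof follows Temlyakov's analysis of greedy expansions [17]. Exponents that degrade with the weakness parameter persist in recent work on such expansions [13].

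Faster rates are known under additional structure. Grubb and Bagnell [5] obtain linear rates under strong convexity, and Lu and Mazumder [8] obtain $O(1/T)$ under bounded level sets. Telgarsky [16] treats a family of scalar margin losses, with constants that depend on the sample. Methods with momentum or regularization reach $1/T$ or better [7, 18], but they change the update and address optimization only.

We borrow three ideas. Multiplying the error by a power of the accumulated step length goes back to DeVore and Temlyakov [4]. The use of finite dimension to control descent trajectories is familiar from self-contracted curves [3, 6, 9], although our iterates lie in an infinite-dimensional space and need not be self-contracted. Bounding a variance by a mean to obtain fast statistical rates is standard [1, 14].

## 2 Preliminaries

**Notation.** Let $(X,Y)\sim P$, where $Y$ takes one of $K$ values. A predictor has the form $f=W\phi$, with $\phi:\mathcal X\to\mathbb R^D$ and $W\in\mathcal W\subseteq\mathbb R^{K\times D}$. Its risk is $R(f)=R(W,\phi)=\mathbb E\,\ell(f(X),Y)$, and $\widehat R_S$ is its empirical risk on a sample $S$. Subscripts $P$ and $S$ denote population and empirical $L_2$ inner products and norms. The functional gradients are
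$$\nabla_\phi R(W,\phi)(\mathbf x)=W^\top\mathbb E[\nabla\ell(W\phi(\mathbf x),Y)\mid X=\mathbf x],\qquad \nabla_\phi\widehat R_S(W,\phi)_i=W^\top\nabla\ell(W\phi(\mathbf x_i),y_i).$$

**Generalized Boosting.** Start from a fixed pair $(W_0,\phi_0)$ with $W_0\in\mathcal W$. As in [15], split $n$ i.i.d. samples into batches $S_1,\dots,S_T$ of size $\tilde n=\lfloor n/T\rfloor$. Round $t$ builds a class $\mathcal G_t$ from the earlier iterates and sets $\phi_t=\phi_{t-1}+\eta_tg_t$, using one of two updates.

- *Exact greedy:* $(W_t,g_t)$ minimizes $\widehat R_{S_t}(W,\phi_{t-1}+\eta_tg)$ over $\mathcal W\times\mathcal G_t$.
- *Gradient greedy:* $g_t$ minimizes $\langle g,\nabla_\phi\widehat R_{S_t}(W_{t-1},\phi_{t-1})\rangle_{S_t}$ over $\mathcal G_t$, and then $W_t$ minimizes $\widehat R_{S_t}(W,\phi_t)$ over $\mathcal W$.

We take these minimizers to exist, and all suprema to reduce to countable subclasses.

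**Standing Assumptions.** These are the assumptions of [15].

- Each $\ell(\cdot,y)$ is convex, $L$-Lipschitz and $M$-smooth.
- Each $W\in\mathcal W$ satisfies $\sigma_{\min}^2I\preceq WW^\top\preceq\sigma_{\max}^2I$, with $\sigma_{\min}>0$.
- Each $g\in\mathcal G_t$ satisfies $\sup_{\mathbf x}\|g(\mathbf x)\|\le B$, and $\sup_{\mathbf x}\|\phi_0(\mathbf x)\|\le B_0$. (The estimates in [15] correspond to $B_0=0$.)

## 3 Descent without Bounded Level Sets

Suppose the scores after round $t$ have norm at most $a_t$ and the gradient has norm $G_t$. Convexity bounds the excess risk by roughly $a_tG_t$. Using only this bound gives a decay of the form $a_T^{-\beta}$, which is the origin of the exponent in [15]. The next result improves the decay to any power of $a_T$.

**Proposition 3.1.** *Let $(\psi_\omega)_{\omega\in\Omega}$ be differentiable convex functions on $\mathbb R^K$, indexed by a probability space. Let $0<a_0\le\dots\le a_T$ satisfy $a_t\le2a_{t-1}$. Let $u_t$ be random vectors with $\|u_t\|\le a_t$, and suppose $p_t=\nabla\psi_\omega(u_t)$ has finite norm $G_t=(\mathbb E\|p_t\|^2)^{1/2}$. Fix $\gamma\in(0,1]$ and $m\ge1$, and put $\theta=\gamma/(8m)$. Suppose real numbers $r_t$ and $\xi_t\ge0$ satisfy $r_0\le\xi_0$ and*
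$$r_t\le\mathbb E\langle p_t,u_t\rangle+\theta a_tG_t\qquad(0\le t\le T),\tag{1}$$
$$r_t\le r_{t-1}-\gamma(a_t-a_{t-1})G_{t-1}+\xi_t\qquad(1\le t\le T).\tag{2}$$
*Then, with $N=(3/\theta)^{K+2}$,*
$$r_T\le2\left(\frac4{\theta^4}\right)^{mN}\sum_{t=0}^T\left(\frac{a_t}{a_T}\right)^m\xi_t .$$
*If every $\psi_\omega$ is the softmax cross-entropy loss of a single label, the bound holds with $N=1$.*

*Proof Sketch.* Call a round slow if $r_t$ exceeds a fixed small multiple of $a_tG_t$. In a slow round, a constant fraction of the points have a gradient that is positively correlated with their score. Consider a much later slow round, in which the gradients are much smaller. By monotonicity of $\nabla\psi_\omega$, the normalized score of such a point can no longer have that correlation with its earlier gradient. Each point therefore needs a new region of the unit ball of $\mathbb R^K$ at each slow scale in which it takes part, and there are only boundedly many such regions. Appendix A gives the proof. □

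## 4 Excess Risk Bounds

We consider two forms of the weak learning condition.

**Definition 4.1.** *Let $\beta\in(0,1]$ and $\epsilon_t\ge0$. The class $\mathcal G_t$ satisfies the empirical $(\beta,\epsilon_t)$-condition if, almost surely, some $g\in\mathcal G_t$ has*
$$\langle g,-\nabla_\phi\widehat R_{S_t}(W_{t-1},\phi_{t-1})\rangle_{S_t}\ge\beta B\|\nabla_\phi\widehat R_{S_t}(W_{t-1},\phi_{t-1})\|_{S_t}-\epsilon_t .$$
*It satisfies the population $(\beta,\epsilon_t)$-condition if the same holds with $R$ and $P$ in place of $\widehat R_{S_t}$ and $S_t$.*

The empirical condition is the one used in [15]. Their definition is written with $B(\mathcal G_t)=\sup_{g\in\mathcal G_t}\|g\|_{S_t}$, which their proof identifies with $B$ (see their Lemma E.2). Some such normalization is needed to exclude $\mathcal G_t=\{0\}$. If one knows only that $B(\mathcal G_t)\ge B'>0$, our results apply with edge $\beta B'/B$, which changes only the constants.

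A population form of the condition appears in [19]. It suits noisy labels, because the population gradient vanishes at a minimizer of $R$.

We measure complexity by
$$\mathcal R(\mathcal W,\mathcal G_t)=\mathbb E\sup_{W\in\mathcal W,\,g\in\mathcal G_t}\frac1{\tilde n}\sum_{i=1}^{\tilde n}\langle\rho_i,Wg(\mathbf x_{t,i})\rangle .$$
The expectation is over $S_t$ and independent uniform $\rho_i\in\{\pm1\}^K$. From now on, $C$ denotes a constant that depends only on $K,L,M,B,B_0,\sigma_{\min},\sigma_{\max},\beta,c,s$.

**Theorem 4.1 (Gradient Greedy and Exact Greedy).** *Let the standing assumptions hold, and let $\eta_t=ct^{-s}$ with $c>0$ and $s\in(1/2,1)$. Suppose every $\mathcal G_t$ satisfies the empirical $(\beta,\epsilon_t)$-condition. For either update, with probability at least $1-\delta$, every $(W^*,\phi^*)$ with $Q=\|W^*\phi^*\|_P<\infty$ satisfies*
$$R(W_T,\phi_T)\le R(W^*,\phi^*)+C\left(\frac1{T^{2s-1}}+\frac{(1+Q)^{\frac{2-s}{1-s}}}{T}+\min\{\mathcal E_1,\mathcal E_2\}\right)+\sum_{t=1}^T\eta_t\big(5L\,\mathcal R(\mathcal W,\mathcal G_t)+2\epsilon_t\big),$$
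*where*
$$\mathcal E_1=T^{2-s}\sqrt{\frac{\log(4T/\delta)}{\tilde n}},\qquad\mathcal E_2=T^{3-s}\,\frac{KD\log(3\tilde n)+\log(4T/\delta)}{\tilde n}.$$
*If instead every $\mathcal G_t$ satisfies the population condition, the bound holds with $\mathcal E_1$ in place of the minimum.*

*Proof Sketch.* Each round lowers the population risk by a multiple of $\eta_tG_{t-1}$, up to $O(\eta_t^2)$ and statistical errors. Proposition 3.1 with $m=1/(1-s)$ discounts the error $\eta_t^2$ by a factor of about $t/T$, and $\sum_t(t/T)t^{-2s}=O(T^{1-2s})$. To obtain $\mathcal E_2$, we bound the variance caused by refitting $W$ in terms of $G_{t-1}$. Half of the descent then absorbs most of the fluctuation. Appendix B gives the proof. □

**Remarks:**

- The restriction $s>\frac{\beta+1}{\beta+2}$ in [15] is equivalent to $2s-1>\beta(1-s)$. Our exponent is therefore strictly larger for every schedule covered there.
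- Up to logarithms and the factor $KD$, the term $\mathcal E_2$ is at most the square of $\mathcal E_1$, which is the corresponding term in [15]. Their second complexity term $\mathcal R(\mathcal G_t)$ is no longer needed, while the coefficient of the first changes from 2 to 5.
- The reference predictor enters only through a term of lower order in $T$.
- The constant does not depend on $P$, on $D$, on the input dimension, or on the particular loss. It is doubly exponential in $K$, and Proposition 5.2 shows that this is unavoidable. For cross-entropy under the empirical condition we have $N=1$, and $C$ is polynomial in $K$ and $1/\beta$ for fixed $s$.

The experiments in [15] reuse the whole sample in every round. Our argument covers that version too. Write $\mathcal R_n$ for the complexity above computed on $n$ points.

**Theorem 4.2 (No Sample Splitting).** *In the setting of Theorem 4.1 with the empirical condition, let $S_t=S$ be the whole sample for every $t$. Suppose $\mathcal G_t\subseteq\overline{\mathcal G}_t$, where the classes $\overline{\mathcal G}_t$ are fixed in advance and bounded by $B$. Fix $f^*$ with $\sup_{\mathbf x}\|f^*(\mathbf x)\|\le Q$. With probability at least $1-\delta$,*
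$$R(W_T,\phi_T)\le R(f^*)+C\left(\frac1{T^{2s-1}}+\frac{(1+Q)^{\frac{2-s}{1-s}}}T+(T^{1-s}+Q)\sqrt{\frac{\log(e/\delta)}n}\right)+\sum_{t=1}^T\eta_t\big(3L\,\mathcal R_n(\mathcal W,\overline{\mathcal G}_t)+\epsilon_t\big).$$

We now specialize to the two examples of [15], both built from one-layer sigmoid networks. Appendices G and H there show that $\mathcal R(\mathcal W,\mathcal G_t)$ is $O(\tilde n^{-1/2})$ for additive representation boosting and $O(t^{1-s}\tilde n^{-1/2})$ for layer-by-layer training.

**Corollary 4.1.** *Suppose $\epsilon_t=0$ and $\mathcal R(\mathcal W,\mathcal G_t)=O(t^{1-s}\tilde n^{-1/2})$. Fix the reference predictor, the dimensions and $\delta$. For a suitable $T$, the excess risk is, up to logarithmic factors,*

1. *$O(n^{-(2s-1)/(3+s)})$ under the empirical condition;*
2. *$O(n^{-(2s-1)/(3+2s)})$ under the population condition;*
3. *$O(n^{-(2s-1)/(2s)})$ in the setting of Theorem 4.2, if $\mathcal G_t=\mathcal G$ is fixed and $\mathcal R_n(\mathcal W,\mathcal G)=O(n^{-1/2})$.*

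As $s\to1$, these exponents tend to $1/4$, $1/5$ and $1/2$ for every $\beta$. In comparison, the bound of [15] contains $T^{-\alpha}+T^{5/2-s}n^{-1/2}$. Its best exponent is $\alpha/(2\alpha+5-2s)$, which is less than $\beta/(5\beta+8)$.

## 5 Lower Bounds

In both constructions, $P$ is a point mass, $D=K$, $\mathcal W=\{I\}$, and each $\mathcal G_t$ is a singleton. The two updates then coincide, and so do the two weak learning conditions. The Rademacher terms vanish and the iterates do not depend on $n$. The standing assumptions hold with $L=\sqrt2$, $M=B=1$ and $B_0=4$. As usual for worst-case bounds, the instance may depend on $T$.

**Proposition 5.1.** *Let $\beta\in(0,1)$, $\epsilon\in[0,1]$ and $1\ge\eta_1\ge\dots\ge\eta_T>0$. There is an instance with $K=2$ that satisfies the $(\beta,\epsilon)$-condition in every round, has a predictor of norm 2 and risk 0, and has*
$$R(W_T,\phi_T)\ge c_\beta\max\left\{(\eta_T+\epsilon)\sum_{t=1}^T\eta_t,\ \frac1T\right\}.$$
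*Here $c_\beta>0$ depends only on $\beta$.*

For $\eta_t=ct^{-s}$ with $c\le1$, the right side has order $T^{1-2s}+\sum_t\eta_t\epsilon$. The optimization and approximation terms of Theorem 4.1 are thus tight up to constants. Moreover, no nonincreasing schedule bounded by one beats $1/T$.

**Proposition 5.2.** *Let $\beta=1/50$, $\epsilon_t=0$ and $\eta_t=t^{-3/4}/4$. For all large $K$, the constant in Theorem 4.1 must satisfy $C\ge2^{\exp(K/200)}$.*

## 6 Conclusion

For a fixed number of classes and any edge $\beta<1$, the worst-case optimization error of generalized boosting with learning rates $ct^{-s}$, $c\le 1$, has exact order $T^{-(2s-1)}$. A small edge affects only the constant. We do not claim that the statistical terms are optimal, and our lower bounds leave open the case $\beta=1$.

## Broader Impact

This work analyzes existing algorithms. Its bounds rest on a weak learning condition, which should be checked before they are used as guarantees in an application.

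## A Proof of Proposition 3.1

### A.1 Intermediate Results

**Lemma A.1.** *In the setting of Proposition 3.1, let $\mathcal J$ be a set of rounds such that $\mathbb E\langle p_j,u_j\rangle>3\theta a_jG_j$ for all $j\in\mathcal J$, and*
$$a_i\le\frac\theta2a_j,\qquad G_j\le\frac{\theta^3}4G_i\qquad\text{for all }i<j\text{ in }\mathcal J.$$
*Then $|\mathcal J|\le N$.*

*Proof.* The strict inequality forces $G_j>0$ for $j\in\mathcal J$. Define
$$Z_j=\langle p_j,u_j\rangle-\theta a_j\left(\frac{\|p_j\|^2}{G_j}+G_j\right),\qquad\Omega_j=\{Z_j>0\}.$$
We have $\mathbb EZ_j>\theta a_jG_j$. Pointwise,
$$Z_j\le a_j\big(\|p_j\|-\theta\|p_j\|^2/G_j\big)\le a_jG_j/(4\theta).$$
Hence $\mathbb P(\Omega_j)\ge4\theta^2$. On $\Omega_j$, the AM–GM inequality and the bound $\langle p_j,u_j\rangle\le a_j\|p_j\|$ give
$$\langle p_j,u_j\rangle>2\theta a_j\|p_j\|,\qquad\theta G_j<\|p_j\|<G_j/\theta.\tag{3}$$

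Take $i<j$ in $\mathcal J$ and $\omega\in\Omega_i\cap\Omega_j$. By (3), $\|p_j\|<\theta^2G_i/4<\theta\|p_i\|/4$. Monotonicity of $\nabla\psi_\omega$ gives $\langle p_i,u_j-u_i\rangle\le\langle p_j,u_j-u_i\rangle$. Therefore
$$\langle p_i,u_j\rangle\le a_i\|p_i\|+2a_j\|p_j\|\le\theta a_j\|p_i\|.$$
Comparing this with (3) for the index $i$ yields $\|u_i/a_i-u_j/a_j\|>\theta$.

By a volume comparison, a $\theta$-separated subset of the unit ball of $\mathbb R^K$ has at most $(1+2/\theta)^K$ points. So each $\omega$ belongs to at most that many sets $\Omega_j$. Taking expectations gives $4\theta^2|\mathcal J|\le(1+2/\theta)^K$, and hence $|\mathcal J|\le(3/\theta)^{K+2}$.

For cross-entropy with label $y$, the gradient at $u$ is $p=\pi-e_y$, where $\pi=\operatorname{softmax}(u)$. Thus $\|p\|\le\sqrt2$ and $\langle p,u\rangle=\sum_k\pi_k([u]_k-[u]_y)$. If this sum is positive, some score exceeds $[u]_y$, so $\pi_y<1/2$ and $\|p\|>1/2$. Since $\Omega_j$ is nonempty, (3) gives $\theta/2<G_j\le\sqrt2$ for all $j\in\mathcal J$. As $\theta\le1/8$, two such values cannot satisfy $G_j\le\theta^3G_i/4$. So $|\mathcal J|\le1$. □

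### A.2 Main Argument

We may assume $r_T>0$. Put
$$\Xi=\sum_{t=0}^Ta_t^m\xi_t,\qquad V_t=\sum_{i=t+1}^T\xi_i,\qquad q_t=r_t+V_t.$$
By (2),
$$q_{t+1}\le q_t-\gamma(a_{t+1}-a_t)G_t.\tag{4}$$
In particular, $q_t$ is nonincreasing and $q_T=r_T>0$.

**Choosing a starting round.** Let $\tau$ be the smallest index such that $q_t<2r_t$ for all $t\in[\tau,T]$. It exists because the inequality holds at $T$. We claim that
$$a_\tau^mq_\tau\le2\Xi.\tag{5}$$
If $\tau=0$, this follows from $q_0<2r_0\le2\xi_0$. Otherwise $q_{\tau-1}\ge2r_{\tau-1}$, which means $q_{\tau-1}\le2V_{\tau-1}$. Then $a_\tau^mq_\tau\le2a_\tau^mV_{\tau-1}\le2\Xi$.

For $t\in[\tau,T]$, inequality (1) and Cauchy–Schwarz also give
$$q_t<2(1+\theta)a_tG_t\le4a_tG_t.\tag{6}$$

Call $t\in[\tau,T-1]$ *slow* if $q_t>8\theta a_tG_t$, and *fast* otherwise.

**Fast rounds.** Put $x=(a_{t+1}-a_t)/a_t$. Since $\gamma/(8\theta)=m$, inequality (4) gives
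$$q_{t+1}\le(1-mx)q_t\le(1+x)^{-m}q_t.$$
So $a_t^mq_t$ does not increase in a fast round.

**Slow rounds.** In a slow round $r_t>4\theta a_tG_t$, so (1) gives $\mathbb E\langle p_t,u_t\rangle>3\theta a_tG_t$. Let $\lambda=2/\theta^4$. If $t<t'$ are slow and $a_{t'}\ge\lambda a_t$, then by (6),
$$G_{t'}<\frac{q_{t'}}{8\theta a_{t'}}\le\frac{q_t}{8\theta a_{t'}}\le\frac{G_t}{2\theta\lambda}=\frac{\theta^3}4G_t.$$

Let $t_1$ be the first slow round, and let $t_{j+1}$ be the first slow round with $a_{t_{j+1}}\ge\lambda a_{t_j}$. By Lemma A.1, this selects at most $N$ rounds. Every slow $t$ has $a_t\in[a_{t_j},\lambda a_{t_j})$ for some $j$. Over all $t<T$ with $a_t$ in one such interval, the product of the ratios $a_{t+1}/a_t$ telescopes to at most $2\lambda$. Hence
$$\prod_{t\text{ slow}}\frac{a_{t+1}}{a_t}\le(2\lambda)^N.$$

A slow round multiplies $a_t^mq_t$ by at most $(a_{t+1}/a_t)^m$. Together with (5), this gives $a_T^mr_T\le2(2\lambda)^{mN}\Xi$. □

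## B Proof of Theorem 4.1

Write
$$\sigma=\sigma_{\max},\qquad b=\beta B\sigma_{\min}\le\sigma B,\qquad f_t=W_t\phi_t,\qquad A_t=B_0+B\sum_{i\le t}\eta_i.$$
Then $\|\phi_t(\mathbf x)\|\le A_t$, and $Bc\le A_t\le Ct^{1-s}$ for $t\ge1$. Define
$$G_t^2=\begin{cases}\mathbb E\|\nabla\ell(f_t(X),Y)\|^2&\text{under the empirical condition,}\\[2pt]\mathbb E\big\|\mathbb E[\nabla\ell(f_t(X),Y)\mid X]\big\|^2&\text{under the population condition.}\end{cases}$$
These expectations are over a fresh pair $(X,Y)$, with $f_t$ held fixed.

### B.1 Intermediate Results

**Lemma B.1.** *Suppose that, for some numbers $e_t\ge0$ and all $1\le t\le T$,*
$$R(f_t)\le R(f_{t-1})-\tfrac b2\eta_tG_{t-1}+C\eta_t^2+e_t.$$
*Then every $f^*$ with $\|f^*\|_P\le Q$ satisfies*
$$R(f_T)\le R(f^*)+C\Big(T^{1-2s}+(1+Q)^{\frac{2-s}{1-s}}/T\Big)+\sum_{t=1}^Te_t.$$

*Proof.* We apply Proposition 3.1 with $u_t=f_t(X)$. For the first definition of $G_t$, take $\omega=(\mathbf x,y)$ and $\psi_\omega=\ell(\cdot,y)$. For the second, take $\omega=\mathbf x$ and $\psi_\omega=\mathbb E[\ell(\cdot,Y)\mid X=\mathbf x]$. Set
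$$\gamma=\frac b{2\sigma B},\qquad m=\frac1{1-s},\qquad a_t=\sigma A_t+\sigma Bc+\frac Q\theta,\qquad r_t=R(f_t)-R(f^*)-\sum_{i\le t}e_i.$$
Then $\|u_t\|\le a_t$ and $a_t-a_{t-1}=\sigma B\eta_t\le a_{t-1}$. Convexity gives
$$r_t\le\mathbb E\langle p_t,u_t-f^*(X)\rangle\le\mathbb E\langle p_t,u_t\rangle+QG_t,$$
which implies (1). The hypothesis is (2) with $\xi_t=C\eta_t^2$. Since the loss is Lipschitz, we may take $\xi_0=L(\sigma B_0+Q)$.

By the choice of $m$, we have $a_T^m\ge(\sigma Bc)^mT$ and $a_t^m\le C((1+Q)^m+t)$. Since $1<2s<2$, Proposition 3.1 yields
$$r_T\le\frac CT\left((1+Q)^{m+1}+\sum_{t=1}^T\big((1+Q)^m+t\big)t^{-2s}\right)\le C\left(\frac{(1+Q)^{m+1}}T+T^{1-2s}\right).$$
Finally, $m+1=(2-s)/(1-s)$. □

**Lemma B.2.** *For either update and every $g\in\mathcal G_t$,*
$$\widehat R_{S_t}(f_t)\le\widehat R_{S_t}(f_{t-1})+\eta_t\langle g,\nabla_\phi\widehat R_{S_t}(W_{t-1},\phi_{t-1})\rangle_{S_t}+\tfrac12M\sigma^2B^2\eta_t^2.$$

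*Proof.* By smoothness, the right side is at least $\widehat R_{S_t}(W_{t-1},\phi_{t-1}+\eta_tg)$. This proves the claim for the exact update. For the gradient update, $g_t$ minimizes the right side, and refitting $W$ cannot increase the empirical risk. □

**Lemma B.3.** *Let $\iota=\log(4T/\delta)$ and $\iota'=\iota+KD\log(3\tilde n)$. For each $t$, with probability at least $1-\delta/T$,*
$$R(f_t)\le R(f_{t-1})-\tfrac b2\eta_tG_{t-1}+C\eta_t^2+\eta_t\big(5L\mathcal R(\mathcal W,\mathcal G_t)+2\epsilon_t\big)+C\chi_t,$$
*where $\chi_t=t^{1-s}\sqrt{\iota/\tilde n}$. Under the empirical condition, on the same event, this also holds with $\chi_t=t^{2-s}\iota'/\tilde n$.*

*Proof.* Condition on the earlier batches. Abbreviate $\eta=\eta_t$, $A=A_t$, $G=G_{t-1}$, $\phi=\phi_{t-1}$ and $W'=W_{t-1}$. Let $P$ and $\widehat P$ denote population and batch averages. Define the following functions of $(\mathbf x,y)$:
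$$p=\nabla\ell(W'\phi,y),\qquad h_{W,g}=\ell(W\phi+\eta Wg,y)-\ell(W\phi,y),\qquad k_W=\ell(W\phi,y)-\ell(W'\phi,y).$$
With $h=h_{W_t,g_t}$ and $k=k_{W_t}$, the change in risk is $\Delta=P(h+k)$. We use at most four events, each of which fails with probability at most $e^{-\iota}$.

**Descent on the batch.** Under the empirical condition, some $g$ makes the inner product in Lemma B.2 at most $-b(\widehat P\|p\|^2)^{1/2}+\epsilon_t$. The Chernoff bound for $\|p\|^2/L^2\in[0,1]$ gives $(\widehat P\|p\|^2)^{1/2}\ge G-L\sqrt{2\iota/\tilde n}$.

Under the population condition, some $g$ determined by the past has $P\langle W'g,p\rangle\le-bG+\epsilon_t$. By Hoeffding's inequality, the batch average exceeds this mean by at most $\sigma BL\sqrt{2\iota/\tilde n}$.

In both cases,
$$\widehat P(h+k)\le-b\eta G+\eta\epsilon_t+C\eta^2+C\eta\sqrt{\iota/\tilde n}.\tag{7}$$

**Bounding the new layer.** Since $\|W\|_F\le\sigma\sqrt K$,
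$$\mathbb E\sup_{W\in\mathcal W}\frac1{\tilde n}\sum_i\langle\rho_i,W\phi(\mathbf x_{t,i})\rangle\le\frac{\sigma\sqrt K}{\tilde n}\,\mathbb E\Big\|\sum_i\rho_i\phi(\mathbf x_{t,i})^\top\Big\|_F\le\frac{\sigma KA}{\sqrt{\tilde n}}.\tag{8}$$
On $\|v\|\le\sigma B$, the map $(u,v)\mapsto\ell(u+\eta v,y)-\ell(u,y)$ is $\eta M\sigma B$-Lipschitz in $u$ and $\eta L$-Lipschitz in $v$. It is therefore 1-Lipschitz as a function of the vector $\sqrt2\,\eta\,(M\sigma Bu,\,Lv)$. By Theorem F.3 and (8), the class $\{h_{W,g}\}$ has Rademacher complexity at most
$$2\eta\big(L\mathcal R(\mathcal W,\mathcal G_t)+M\sigma^2BKA/\sqrt{\tilde n}\big).$$
Also $|h_{W,g}|\le\eta\sigma BL$. Applying Theorem F.2 and adding (7), we obtain
$$\Delta\le-b\eta G+\zeta+(P-\widehat P)k,\qquad\zeta=\eta\big(4L\mathcal R(\mathcal W,\mathcal G_t)+\epsilon_t\big)+C\eta^2+C\eta A\sqrt{\iota/\tilde n}.\tag{9}$$

**Bounding the refit.** We have $|k_W|\le U:=2\sigma LA$. Theorems F.2 and F.3, together with (8), give $\sup_W(P-\widehat P)k_W\le CA\sqrt{\iota/\tilde n}$. Substituting into (9) proves the first claim.

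**A sharper bound on the refit.** Now assume the empirical condition, so that $P\|p\|\le G$. Put $\mu=b\eta/(8\sigma A)$. Since $A\ge B\eta$, we have $\mu\le1/8$. For a fixed $W$, Bernstein's inequality and $Pk_W^2\le U\,P|k_W|$ show that, with probability at least $1-e^{-\iota'}$,
$$(P-\widehat P)k_W\le\sqrt{\frac{2U\,P|k_W|\,\iota'}{\tilde n}}+\frac{4U\iota'}{3\tilde n}\le\mu P|k_W|+\frac{2U\iota'}{\mu\tilde n}.$$
The set $\mathcal W$ has a $(\sigma/\tilde n)$-net in operator norm with at most $(3\tilde n)^{KD}$ points. Moving $W$ to the net changes $k_W$ by at most $U/(2\tilde n)$. So with probability at least $1-e^{-\iota}$, every $W\in\mathcal W$ satisfies
$$(P-\widehat P)k_W\le\mu P|k_W|+\frac{4U\iota'}{\mu\tilde n}.\tag{10}$$

By convexity, $k\ge\langle p,(W_t-W')\phi\rangle\ge-2\sigma A\|p\|$. Hence
$$P|k|\le Pk+4\sigma AG\le\Delta+\eta\sigma BL+4\sigma AG.$$
Insert this and (10) into (9). Using $4\mu\sigma A=b\eta/2$ and $\mu\le C\eta$, we get
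$$(1-\mu)\Delta\le-\tfrac b2\eta G+\zeta+C\eta^2+\frac{CA^2\iota'}{\eta\tilde n}.$$
Divide by $1-\mu\in[7/8,1]$. The second claim follows from $\eta A\sqrt{\iota/\tilde n}\le\eta^2+A^2\iota/\tilde n$ and $A^2/\eta\le Ct^{2-s}$. □

### B.2 Main Argument

By a union bound, Lemma B.3 holds for all $t\le T$ with probability at least $1-\delta$. This event does not depend on the reference predictor. Apply Lemma B.1 with $f^*=W^*\phi^*$ and
$$e_t=\eta_t\big(5L\mathcal R(\mathcal W,\mathcal G_t)+2\epsilon_t\big)+C\chi_t.$$
The two choices of $\chi_t$ sum to at most $\mathcal E_1$ and $\mathcal E_2$, respectively. □

## C Proofs of Theorem 4.2 and Corollary 4.1

**Theorem 4.2.** Lemma B.1 is deterministic, so we may apply it to the empirical distribution of $S$. Lemma B.2 and the empirical condition supply its hypothesis with $e_t=\eta_t\epsilon_t$. This bounds $\widehat R_S(f_T)-\widehat R_S(f^*)$.

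The predictor $f_T$ lies in the fixed class
$$\mathcal F=\Big\{W\Big(\phi_0+\sum_t\eta_tg_t\Big):W\in\mathcal W,\ g_t\in\overline{\mathcal G}_t\Big\}.$$
For $f\in\mathcal F$, the differences $\ell(f(\mathbf x),y)-\ell(f^*(\mathbf x),y)$ are bounded in absolute value by $L(\sigma A_T+Q)$. By Theorem F.3, subadditivity of the supremum, and the calculation in (8), their Rademacher complexity is at most
$$\sqrt2L\Big(\sigma KB_0/\sqrt n+\sum_t\eta_t\mathcal R_n(\mathcal W,\overline{\mathcal G}_t)\Big).$$
Theorem F.2 and $2\sqrt2\le3$ finish the proof. □

**Corollary 4.1.** In the first two cases the complexity terms sum to $O(T^{2-2s}/\sqrt{\tilde n})$. This is $O(T^{1-2s})$ once $\tilde n\ge T^2$.

1. Take $T\asymp n^{1/(3+s)}$. Then $\tilde n\asymp T^{2+s}$ and $\mathcal E_2=\widetilde O(T^{1-2s})$.
2. Take $T\asymp n^{1/(3+2s)}$. Then $\tilde n\asymp T^{2+2s}$ and $\mathcal E_1=\widetilde O(T^{1-2s})$.
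3. Theorem 4.2 gives $O(T^{1-2s}+T^{1-s}/\sqrt n)$. Take $T\asymp n^{1/(2s)}$. □

## D Proof of Proposition 5.1

Since $P$ is a point mass, we identify functions with vectors $u\in\mathbb R^2$. For a label $y\in\{0,1\}$, use the isometric coordinates
$$z=([u]_y-[u]_{1-y})/\sqrt2-2,\qquad w=([u]_0+[u]_1)/\sqrt2.$$
Let $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-1/2$ otherwise. For $h\in\{\eta_T,1/T\}$, set
$$\kappa=\frac{1+\beta}2,\qquad\nu=\sqrt{1-\kappa^2},\qquad a=\frac{(1-\beta)(h+\epsilon)}{16},\qquad\ell(u,y)=H(z)+aH(w).$$
This loss is convex, $\sqrt2$-Lipschitz and 1-smooth, and it dominates the 0/1 loss. It vanishes at a point of norm 2.

Let $T'$ be the number of rounds with $\eta_t\ge h$. Define $d_{T'}=\kappa h/2$ and $d_{t-1}=\kappa\eta_t-d_t$. Since the learning rates are nonincreasing, backward induction gives
$$\kappa h/2\le d_{t-1}\le\kappa(\eta_t-h/2)\qquad(1\le t\le T').$$
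In particular, $h/4\le d_{t-1}\le1$.

Start at $(z,w)=(d_0,2)$. For $t\le T'$, let $\mathcal G_t$ consist of the unit vector $g_t=((-1)^t\kappa,\nu)$. Then $z_t=(-1)^td_t$ and $w_t=2+\nu\sum_{i\le t}\eta_i$. The gradient before round $t$ is $(z_{t-1},a)$, so
$$\langle g_t,-\nabla\ell\rangle-\beta\|\nabla\ell\|+\epsilon\ge(\kappa-\beta)d_{t-1}-2a+\epsilon\ge\frac{(1-\beta)h}8+\epsilon-2a\ge0.$$
Thus the weak learning condition holds for $t\le T'$. For $t>T'$, let $\mathcal G_t$ consist of the unit vector along the negative gradient, which also satisfies the condition.

If $h=\eta_T$, then $T'=T$ and the final loss is at least $a\nu\sum_t\eta_t$. If $h=1/T$, the rounds after $T'$ move the iterate by less than 1 in total. So $w$ stays above 1, the gradient never vanishes, and the final loss is at least $a/2\ge(1-\beta)/(32T)$. Taking the worse of the two instances proves the claim. □

## E Proof of Proposition 5.2

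**Directions.** Let $J=\lceil e^{K/200}\rceil+3$ and $k=\lfloor(K-1)/2\rfloor$. Draw independent unit vectors $v_{-1},\dots,v_J\in\mathbb R^{K-1}$, each with uniform entries $\pm k^{-1/2}$ on a block of $k$ coordinates and zeros elsewhere. Even indices use one block and odd indices use a disjoint one, so consecutive vectors are orthogonal. By Hoeffding's inequality, $\mathbb P(\langle v_i,v_j\rangle>1/4)\le e^{-k/32}$ for $i\ne j$. For large $K$, a union bound lets us fix a choice in which all these inner products are at most $1/4$.

**The loss.** For $0\le j\le J$, put
$$\mathbf n_j=(v_j,-1),\qquad p_j=4^{-j}\mathbf n_j,\qquad z_j=2^j\big(\tfrac54v_{j-1}+2v_j,\,1\big).$$
Let $F(x)=\max\{0,\max_j\langle p_j,x\rangle\}$. Direct computation gives $\langle p_i,z_j\rangle=2^{-j}$ for $i\in\{j-1,j\}$. For all other $i$, it gives $\langle\mathbf n_i,z_j\rangle\le2^j(13/16-1)<0$. It follows that, for $j<J$,

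- $p_j\in\partial F(x)$ for all $x\in[z_j,z_{j+1}]$;
- $[p_j,p_{j+1}]\subseteq\partial F(z_{j+1})$.

Let $\ell$ be the Moreau envelope of $F$ (Theorem F.4). It is nonnegative, convex, $\sqrt2$-Lipschitz and 1-smooth, and $\ell(0)=0$.

**The path.** Start at $z_0+p_0$, which has norm $13/4$. For $j=0,\dots,J-1$, follow two segments.

The first goes from $z_j+p_j$ to $z_{j+1}+p_j$, and $\nabla\ell=p_j$ along it. Its length lies in $[2^j,8\cdot2^j]$, and $\langle z_{j+1}-z_j,-\mathbf n_j\rangle=2^{j-1}$. So its direction has cosine at least $1/(16\sqrt2)>1/25$ with $-\nabla\ell$.

The second goes from $z_{j+1}+p_j$ to $z_{j+1}+p_{j+1}$, and $\nabla\ell\in[p_j,p_{j+1}]$ along it. Its length is $4^{-j}\sqrt{13/8}$. The vector $\mathbf n_j-\mathbf n_{j+1}/4$ has inner products $7/4$ and $1/2$ with $\mathbf n_j$ and $\mathbf n_{j+1}$. So the direction of the segment has cosine at least $1/4$ with both $-p_j$ and $-p_{j+1}$, and hence with their convex combinations.

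**The steps.** Suppose a segment of length $\Lambda$ is entered after round $t$, with $\Lambda\ge\eta_{t+1}$. Take the least $t'$ such that $\Sigma=\sum_{t<i\le t'}\eta_i\ge\Lambda$. Then $\Sigma\le2\Lambda$. In rounds $t+1,\dots,t'$, let the only weak transformer point along the segment and have norm $\Lambda/\Sigma\in[1/2,1]$. The iterate lands exactly on the endpoint, and the $(1/50,0)$-condition holds in each of these rounds.

The requirement $\Lambda\ge\eta_{t+1}$ is clear for segments of the first kind. When the second segment of phase $j$ is entered, we have $2^j\le\sum_{i\le t}\eta_i\le t^{1/4}$. Hence $\eta_{t+1}\le8^{-j}\le\Lambda$.

**Conclusion.** Let $T$ be the round in which the path ends. Then $T^{1/4}\ge2^{J-1}$, and the risk is $\ell(z_J+p_J)\ge2^{-J}$. Theorem 4.1 with reference predictor 0 and $n\to\infty$ bounds this risk by $2CT^{-1/2}$. Therefore $C\ge2^{J-3}\ge2^{\exp(K/200)}$. □

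## F Some Useful Results

**Theorem F.1** ([2]). *Let $\bar Z$ be the average of $n$ i.i.d. copies of $Z$, and let $x>0$. Each of the following holds with probability at least $1-e^{-x}$.*

- *(Hoeffding) If $|Z|\le U$, then $\bar Z-\mathbb EZ\le U\sqrt{2x/n}$.*
- *(Bernstein) If $|Z|\le U$, then $\mathbb EZ-\bar Z\le\sqrt{2x\,\mathbb EZ^2/n}+4Ux/(3n)$.*
- *(Chernoff) If $Z\in[0,1]$, then $\bar Z\ge\mathbb EZ-\sqrt{2x\,\mathbb EZ/n}$, and hence $\sqrt{\bar Z}\ge\sqrt{\mathbb EZ}-\sqrt{2x/n}$.*

**Theorem F.2** ([11], Theorem 3.3). *Let the functions in $\mathcal H$ take values in $[-U,U]$, let $Z_1,\dots,Z_n$ be i.i.d., and let $\varepsilon_i$ be independent uniform signs. With probability at least $1-e^{-x}$,*
$$\sup_{h\in\mathcal H}(P-\widehat P)h\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\varepsilon_ih(Z_i)+U\sqrt{2x/n}.$$

**Theorem F.3** (Maurer [10]). *Let $\mathcal A$ be countable. Suppose $h_i:\mathcal A\to\mathbb R$ and $\Phi_i:\mathcal A\to\mathbb R^k$ satisfy $|h_i(a)-h_i(a')|\le\|\Phi_i(a)-\Phi_i(a')\|$ for all $a,a'$. For independent uniform signs $\varepsilon_i$ and sign vectors $\rho_i$,*
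$$\mathbb E\sup_a\sum_i\varepsilon_ih_i(a)\le\sqrt2\,\mathbb E\sup_a\sum_i\langle\rho_i,\Phi_i(a)\rangle.$$

**Theorem F.4** (Moreau [12]). *Let $F:\mathbb R^K\to\mathbb R$ be convex and $L$-Lipschitz. Its envelope $\ell(u)=\min_x\{F(x)+\|u-x\|^2/2\}$ is convex, $L$-Lipschitz and 1-smooth. If $p\in\partial F(x)$, then $\nabla\ell(x+p)=p$ and $\ell(x+p)=F(x)+\|p\|^2/2$.*
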